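# Quantized Principal Angles in Partially Observed Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the critical points of the partially observed matrix factorization cost on the Grassmannian. Under full observation, their principal angles to the ground truth are $0$ or $\pi/2$. We show that when entries are observed with probability $p$, the angles near the ground truth are still quantized, at new levels. In rank one, and in every rank under sparse sampling, the levels are asymptotically $\cos^2\theta=(1-p)^k$ for $k=0,1,2,\dots$, and all of them occur. These critical points are strict saddles in rank one, but can be local minima in higher rank.

## 1 Introduction

A standard way to complete an $m\times n$ matrix $M$ of rank $r$ from its entries on a set $\Omega$ is to fit a product $XY^\top$. Eliminating $Y$ leaves a function of the column space $[X]\in\mathsf{Gr}(m,r)$:
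$$f([X])=\min_Y g(X,Y),\qquad g(X,Y)=\frac1{2p}\sum_{(i,j)\in\Omega}\big((XY^\top)_{ij}-M_{ij}\big)^2 .$$
Ahn and Suarez (2021) describe $f$ through the principal angles between $[X]$ and the column space $[U]$ of $M$. For $p=1$, they show that the critical points are the subspaces with all angles in $\{0,\pi/2\}$, and that all except $[U]$ are strict saddles. Their simulations for $p<1$ look much like the case $p=1$.

In this work, we ask what becomes of the set $\{0,\pi/2\}$ when entries are missing. One might expect it to blur slightly. Instead, it is replaced by the sequence
$$\cos^2\theta=1,\quad 1-p,\quad (1-p)^2,\quad\dots$$
The reason is that a column with a very large coefficient vector forces the rows it observes to vanish in one direction. Each such column erases a fraction $p$ of one singular vector.

We prove that every critical point with $\tan^2\theta_{\max}=O(p)$ comes from an erasure by boundedly many columns (Theorem 1). This holds at nearly optimal sampling rates, with no incoherence assumption on the critical point. Conversely, we construct critical points on the levels above (Theorem 2). Together, these results determine the levels in rank one for all $p$, and in every rank for $p=o(m^{-1/2})$. In all cases, the nearest spurious critical point is at angle $(1+o(1))\arcsin\sqrt p$. Lastly, we show that the strict saddle property persists in this region in rank one (Theorem 4), but can fail on the fourth level in higher rank (Theorem 5).

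### 1.1 Related work

The fully observed cost was also studied by Pitaval et al. (2015) and by Alimisis and Vandereycken (2022). The latter correct the convexity region stated by Ahn and Suarez, which we do not use. Dai et al. (2011, 2012) observed that individual columns create barriers and discontinuities in $f$. Our critical points lie next to these discontinuities.

The scale $\sqrt p$ is known from local convergence results on the fixed-rank manifold. Wei et al. (2016) obtain a basin of radius of order $\sigma_r\sqrt p/\log n$, and Cai et al. (2026, Theorem 4.1) obtain $\sigma_r\sqrt p/128$. These are sufficient conditions on $\|XY^\top-M\|_F$. Our results constrain only $[X]$, give the sharp constant, and describe what lies beyond it.

Ge et al. (2016, 2017) rule out spurious local minima after penalizing large rows of the factors. Yalcin et al. (2021) design instances with many spurious local minima. Here there is no penalty and the sampling is uniform.

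### 1.2 Setting and notations

**Setting.** Let $M=U\Sigma V^\top$, where $r$ and $\Sigma=\mathrm{diag}(\sigma_1>\dots>\sigma_r>0)$ are fixed, $m\to\infty$, and $m\le n=O(m)$. Rows of $U,V,X,Y,\dots$ are written as column vectors $u_i,v_j,x_i,y_j,\dots$. Entries are observed independently with probability $p$, where $\limsup p<1$. We assume
$$|u_i|^2,\ |v_j|^2\le\frac\mu m,\qquad \sum_j|v_j|^4=O\Big(\frac1m\Big),\qquad \frac{pm}{\mu^4+\mu\log m}\to\infty .$$
For bounded $\mu$, this only requires $pm\gg\log m$. For uniformly random $U,V$, it holds with high probability when $pm\gg\log^4m$.

**Other notations.** Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. Put $\omega_{ij}=\delta_{ij}/p$, $S_j=\{i:\delta_{ij}=1\}$ and $\epsilon=\mu/\sqrt{pm}$. Constants $c,C>0$ do not depend on $m$.

"With high probability" (w.h.p.) means on events of probability tending to one, on which all error terms are uniform. To prove such a statement, we fix any sequence of samples in these events and verify it along a further subsequence. In particular, we may assume $p\to p_0\in[0,1)$.

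## 2 Background on subspaces and sampling

### 2.1 Principal angles and critical points

A subspace whose principal angles $\theta_1,\dots,\theta_r$ to $[U]$ are below $\pi/2$ has a unique basis $U+Z$ with $U^\top Z=0$. The singular values of $Z$ are the $\tan\theta_\ell$. For fixed $L>0$, let
$$\mathcal N(L)=\{[X]:\tan^2\theta_{\max}\le Lp\}.$$

Call $[X]$ *regular* if every submatrix $X_{S_j}$ has rank $r$. The cost $f$ is smooth at regular points, and a *critical point* is a regular point with zero gradient. With $Y$ optimal and $R_{ij}=\omega_{ij}(M_{ij}-\langle x_i,y_j\rangle)$, this means
$$X^\top R=0\ \ \text{(column equations)},\qquad RY=0\ \ \text{(row equations)}.\tag{2.1}$$
A critical point is a *strict saddle* if the Hessian has a negative eigenvalue there.

### 2.2 Sampling estimates

**Lemma 1 (sampling).** *W.h.p. the following hold, as do their analogues with rows and columns exchanged.*

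(a) *For each fixed $d\ge1$, uniformly over sets $J$ of $d$ columns,*
$$\sum_i\Big(\prod_{j\in J}\delta_{ij}\Big)u_iu_i^\top=p^dI+o(p).$$

(b) *For all matrices $C_1,\dots,C_m$ of equal size,*
$$\sum_j\Big\|\sum_i(\omega_{ij}-1)C_i\Big\|_F^2\le \frac{Cm}p\sum_i\|C_i\|_F^2.$$

*Proof.* By Bernstein's inequality, an entry in (a) deviates by $tp$, for $t\le1$, with probability at most $2e^{-ct^2pm/\mu}$. Take a union bound, letting $t\to0$ and the range of $d$ grow slowly.

For (b), we use Lei and Rinaldo (2015, Theorem 5.2). It states that if a graph on $N$ vertices has independent edges of probability at most $d/N$, with $d\ge\log N$, then w.h.p. its adjacency matrix is within $C\sqrt d$ of its mean in operator norm. Hence $\|(\omega_{ij}-1)\|\le C\sqrt{m/p}$. ∎

For a set $J$ of boundedly many columns, define the *pattern* of row $i$ as $T_i=\{j\in J:\delta_{ij}=1\}$. Inclusion–exclusion in (a) gives
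$$\sum_{i:T_i=T}u_iu_i^\top=\pi(T)I+o(p),\qquad \pi(T):=p^{|T|}(1-p)^{|J|-|T|}.\tag{2.2}$$
In particular, $\sum_{T_i\ne\emptyset}|u_i|^2=O(p)$.

**Definition (erasure).** An *erasure rule* $\mathcal A$ on $J$ consists of families $\mathcal A_1,\dots,\mathcal A_r$ of nonempty subsets of $J$, each closed under supersets and possibly empty. The matrix $U^{\mathcal A}$ is $U$ with entry $(i,\ell)$ set to zero whenever $T_i\in\mathcal A_\ell$. The rule is *simple* if $\mathcal A_\ell=\{T:T\cap J_\ell\neq\emptyset\}$ for disjoint sets $J_1,\dots,J_r\subseteq J$.

If $[X]$ has a basis within $o(\sqrt p)$ of $U^{\mathcal A}$ in Frobenius norm, then, after reordering the angles,
$$\cos^2\theta_\ell=1-\pi(\mathcal A_\ell)+o(p).\tag{2.3}$$
Indeed, by (2.2), both $U^\top U^{\mathcal A}$ and $(U^{\mathcal A})^\top U^{\mathcal A}$ equal $\mathrm{diag}(1-\pi(\mathcal A_\ell))+o(p)$, which has a bounded inverse. This gives (2.3) for $[U^{\mathcal A}]$. Its sines are $O(\sqrt p)$, and the perturbation changes them by $o(\sqrt p)$. For a simple rule, $1-\pi(\mathcal A_\ell)=(1-p)^{|J_\ell|}$.

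## 3 Matrix factorization with exceptional columns

In this section, we solve each half of (2.1) outside a set $J$ of boundedly many columns.

### 3.1 Solving for the columns

In the basis $U+Z$, put $Q=(I+Z^\top Z)^{-1}$ and
$$E_j=\sum_i\omega_{ij}u_iu_i^\top-I,\qquad B_j=\sum_i\omega_{ij}u_iz_i^\top,\qquad A_j=\sum_i\omega_{ij}z_iz_i^\top .$$
The equation of column $j$ reads
$$G_jy_j=(I+E_j+B_j^\top)\Sigma v_j,\qquad G_j:=I+E_j+B_j+B_j^\top+A_j.\tag{3.1}$$
Lemma 1 and $U^\top Z=0$ give
$$\max_j\|E_j\|=o(1),\quad \sum_j|v_j|^2\|E_j\|^2\le C\epsilon^2,\quad \sum_j|v_j|^2\|B_j\|^2\le C\epsilon^2\|Z\|_F^2.\tag{3.2}$$

**Lemma 2 (column step).** *Suppose $\|Z\|=O(\sqrt p)$, $|z_i|\le C|u_i|$ for all $i$, and $G_j\succeq cI$ for $j\notin J$. In the basis $(U+Z)Q\Sigma$, the least squares coefficients satisfy*
$$\sum_{j\notin J}|y_j-v_j|^2\le C\epsilon^2\|Z\|_F^2.$$

*Proof.* In the basis $U+Z$, (3.1) gives
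$$G_j(y_j-Q\Sigma v_j)=\big[(E_j+B_j^\top)(I-Q)-(B_j+A_j-Z^\top Z)Q\big]\Sigma v_j .$$
Lemma 1(b) gives $\sum_j|v_j|^2\|A_j-Z^\top Z\|^2\le C\epsilon^2\|Z\|_F^2$. Combine this with (3.2) and $\|I-Q\|\le\|Z\|^2$, and change basis. ∎

The basis $(U+Z)Q\Sigma$ is the orthogonal projection of $U\Sigma$ onto $[X]$.

### 3.2 Solving for the rows

Now let $y_j=v_j+w_j$ for $j\notin J$, with $\|W\|_F=o(\sqrt p)$, and let $y_j$ be arbitrary for $j\in J$. The fit of row $i$ to the columns outside $J$ is
$$\hat x_i=H_i^{-1}\sum_{j\notin J}\omega_{ij}M_{ij}y_j,\qquad H_i:=\sum_{j\notin J}\omega_{ij}y_jy_j^\top .$$
For $T\subseteq J$, let $F_T$ have columns $y_j/\sqrt p$, $j\in T$. Put
$$K_T=F_TF_T^\top,\qquad P_T=K_T(I+K_T)^{-1},\qquad \beta_{ij}=M_{ij}/\sqrt p,\qquad \beta_i=(\beta_{ij})_{j\in T_i}.$$
Note that $|\beta_i|=o(|u_i|)$. We also use
$$q_i=\sum_{j\notin J}\omega_{ij}|w_j|^2,\qquad \rho_i=\Big\|\sum_{j\notin J}(\omega_{ij}-1)w_jv_j^\top\Big\|,$$
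which satisfy
$$q_i\le\|W\|_F^2/p=o(1),\qquad \sum_i\rho_i^2\le C\mu\|W\|_F^2/p.\tag{3.3}$$

**Lemma 3 (row step).** *The row equations have a unique solution $X$. Uniformly in $i$ and $(y_j)_{j\in J}$:*

(a) *$H_i=I+o(1)$, $\hat x_i=\Sigma u_i+o(|u_i|)$, and $\sum_i|\hat x_i-\Sigma u_i|^2\le C\|W\|_F^2$.*

(b) *$x_i=(I-P_{T_i})\Sigma u_i+o(|u_i|)$, and the squared errors sum to $o(p)$.*

(c) *$[X]$ satisfies the hypotheses of Lemma 2.*

*Proof.* Lemma 1(a) and $q_i=o(1)$ give $H_i=I+o(1)$. Moreover,
$$\hat x_i-\Sigma u_i=-H_i^{-1}\sum_{j\notin J}\omega_{ij}y_jw_j^\top\Sigma u_i.\tag{3.4}$$
Its squared norm is at most $C|u_i|^2q_i$, and $\sum_i|u_i|^2q_i\le C\|W\|_F^2$. This proves (a).

The equation of row $i$ is $(H_i+K_{T_i})x_i=H_i\hat x_i+F_{T_i}\beta_i$. We have $(H_i+K_T)^{-1}=(I+K_T)^{-1}+o(1)$ and $\|(H_i+K_T)^{-1}F_T\|=O(1)$, which gives the first claim of (b). For the second, use (2.2) when $T_i\neq\emptyset$, and $x_i=\hat x_i$ otherwise.

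By (b), $U^\top X=\Sigma\sum_T\pi(T)(I-P_T)+o(1)$. This has a bounded inverse because the sum is at least $\pi(\emptyset)I$. Hence
$$Z=X(U^\top X)^{-1}-U=(I-UU^\top)(X-U\Sigma)(U^\top X)^{-1}$$
satisfies $|z_i|\le C|u_i|$ and $\|Z\|=O(\sqrt p)$. For $j\notin J$, the rows in $S_j$ with $T_i=\emptyset$ already give $G_j\succeq cI$, by (2.2) applied to $J\cup\{j\}$. ∎

Finally, let $g_0(W)$ be the minimum over $X$ of the cost of the columns outside $J$. Completing the square in each row gives
$$\min_Xg(X,Y)=g_0(W)+\sum_{T_i\ne\emptyset}\varphi_i,\tag{3.5}$$
where, with $F=F_{T_i}$,
$$\varphi_i=\tfrac12(F^\top\hat x_i-\beta_i)^\top(I+F^\top H_i^{-1}F)^{-1}(F^\top\hat x_i-\beta_i).$$

## 4 Geometry based on gradient

### 4.1 Every critical point is an erasure

**Theorem 1 (quantization).** *Fix $L$. W.h.p., every critical point $[X]\ne[U]$ in $\mathcal N(L)$ has a basis within $o(\sqrt p)$ of $U^{\mathcal A}$, where $\mathcal A$ is an erasure rule on at most $16rL$ columns and some $\mathcal A_\ell$ contains a singleton. If $r=1$ or $p\to0$, the rule can be taken to be simple, so that*
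$$\cos^2\theta_\ell=(1-p)^{k_\ell}+o(p)\quad\text{for integers }k_\ell\ge0\text{, not all zero.}$$

*Proof.* We begin in the basis $X=U+Z$.

**Step 1: few columns are exceptional.** Let $J=\{j:\|B_j\|>1/4\}$, so that $G_j\succeq I/3$ for $j\notin J$. Let $N_j$ be the matrix with rows $(\delta_{ij}-p)u_i/\sqrt p$. Then $B_j=N_j^\top Z/\sqrt p$, and Lemma 1(a) gives
$$N_j^\top N_{j'}=(1-p)1_{j=j'}I+o(1).$$
Thus the sum of $\|B_j\|_F^2$ over any fixed number of columns is at most $(1+o(1))rL$. Hence $|J|\le16rL$.

**Step 2: no row is large.** By (3.1), for $j\notin J$,
$$y_j=(I+A_j)^{-1}\Sigma v_j+O\big((\|E_j\|+\|B_j\|)|v_j|\big).$$
Cauchy–Schwarz and (3.2) give $\sum_j\omega_{ij}|v_j|^2\|B_j\|=O(\epsilon)$ for every $i$. Therefore
$$\sum_{j\notin J}\omega_{ij}y_jv_j^\top=\sum_j\omega_{ij}(I+A_j)^{-1}\Sigma v_jv_j^\top+o(1).\tag{4.1}$$
Write $A_j=\sum_h\delta_{hj}C_h$ with $C_h=z_hz_h^\top/p$, so that $\sum_h\|C_h\|\le rL$. Let $A=\sum_h\xi_hC_h$, where $\xi_i=1$ and the other $\xi_h$ are fresh independent Bernoulli($p$) variables. Expanding the power and applying Lemma 1(a) gives, for each fixed $d\geq0$,
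$$\sum_j\omega_{ij}A_j^d\,\Sigma v_jv_j^\top=\mathbb E[A^d]\,\Sigma+o(1).$$
Both $A_j$ and $A$ have spectrum in $[0,L]$. Approximating $1/(1+x)$ by polynomials on this interval shows that (4.1) equals $\mathbb E[(I+A)^{-1}]\Sigma+o(1)$. Its least singular value is at least $\sigma_r/(1+L)-o(1)$. Consequently,
$$c|x_i|^2\le\Big|\sum_{j\notin J}\omega_{ij}\langle x_i,y_j\rangle v_j\Big|^2\le C\sum_j\omega_{ij}\langle x_i,y_j\rangle^2\le C\sum_j\omega_{ij}M_{ij}^2\le C|u_i|^2 .$$
The third inequality holds because a least squares fit is an orthogonal projection.

**Step 3: the $P_T$ are nearly coordinate projections.** Lemma 2 now applies. Pass to its basis, in which $\|W\|_F\le C\epsilon\|Z\|_F$, so that Lemma 3 applies too.

The column equations give $\sum_ix_i\big(\sum_{j\in J}R_{ij}y_j\big)^\top=0$. The inner sum vanishes if $T_i=\emptyset$. Otherwise, the row equation shows that it equals
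$$H_i(x_i-\hat x_i)=-P_{T_i}\Sigma u_i+o(|u_i|).$$
By (2.2), $\sum_T\pi(T)(I-P_T)\Sigma^2P_T=o(p)$. Multiplying by $\Sigma^2$ and taking the trace yields
$$\sum_T\pi(T)\,\big\|(I-P_T)^{1/2}\,\Sigma^2P_T^{1/2}\big\|_F^2=o(p).\tag{4.2}$$
Pass to a subsequence on which $|J|$ is constant and, after labelling $J$, each $P_T$ converges to some $\Pi_T$. If $|T|=1$ or $p_0>0$, then (4.2) gives $\Sigma^2\Pi_T=\Pi_T\Sigma^2\Pi_T$. The right side is symmetric, so $\Pi_T$ commutes with $\Sigma^2$ and is diagonal. The same identity then gives $\Pi_T^2=\Pi_T$.

If $p_0>0$, set $\mathcal A_\ell=\{T:(\Pi_T)_{\ell\ell}=1\}$. This family is closed under supersets because $P_T$ increases with $T$. For $r=1$ the rule is simple, since $K_T=\sum_{j\in T}K_{\{j\}}$ diverges exactly when a summand does.

If $p_0=0$, note that $\Pi_{\{j\}}$ has rank at most one, and take the simple rule with $J_\ell=\{j:\Pi_{\{j\}}=e_\ell e_\ell^\top\}$. The rows with $|T_i|\ge2$ satisfy $\sum|u_i|^2=o(p)$.

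In both cases, Lemma 3(b) gives $\|X\Sigma^{-1}-U^{\mathcal A}\|_F=o(\sqrt p)$.

**Step 4: the lowest level contains only $[U]$.** Suppose no $\mathcal A_\ell$ contains a singleton. Then every $K_{\{j\}}$, and hence every $P_T$, tends to zero. Since $X$ is the projection of $U\Sigma$, we have $c\|Z\|_F\le\|X-U\Sigma\|_F=o(\sqrt p)$. Thus $\max_j\|B_j\|=o(1)$ and $J=\emptyset$. Now Lemmas 3(a) and 2 give
$$\|Z\|_F\le C\|W\|_F\le C\epsilon\|Z\|_F,$$
so $Z=0$. ∎

**Remark.** The proof uses only (2.1). It therefore covers every stationary point of $g$ with $[X]\in\mathcal N(L)$, regular or not.

### 4.2 The levels are attained

In rank one, the sizes of the exceptional coefficients are governed by the following function.

**Lemma 4.** *Let $T$ be a $p_0$-random subset of $\{1,\dots,k\}$ conditioned to be nonempty, or a uniform singleton if $p_0=0$. Let $N=|T|$ and $s=1/\mathbb E[1/N]$. Then*
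$$\Phi(\eta)=\mathbb E\,\frac{(1-\sum_{j\in T}\eta_j)^2}{\sum_{j\in T}\eta_j^2}$$
*has a nondegenerate local minimum at $\eta=\mathbf 1/s$.*

*Proof.* The quadratic $\Phi(\mathbf 1/t)=\mathbb E[(t-N)^2/N]$ is minimized at $t=s$. By permutation symmetry, it remains to consider directions $d\perp\mathbf 1$, with $k\ge2$.

Put $b=1-s/N$, $\gamma=\mathbb Eb^2$, $\bar N=\mathbb EN$ and $\Delta=\bar N-s$. Then $\mathbb Eb=0$ and $\mathbb E[bN]=\mathbb E[b^2N]=\Delta$. Given $N$, the means of $(\sum_Td_j)^2$ and $\sum_Td_j^2$ are $\frac{N(k-N)}{k(k-1)}|d|^2$ and $\frac Nk|d|^2$. So the quadratic part of $\Phi((\mathbf 1+d)/s)$ is
$$\mathbb E\Big[\frac{(1-2b)^2}N\Big(\sum_Td_j\Big)^2-b^2\sum_Td_j^2\Big]=\frac{|d|^2}{k-1}\Big(1+4\gamma-\frac sk-\Delta\Big).$$
If $p_0=0$, the last factor is $1-1/k>0$.

Otherwise, an unconditioned binomial variable satisfies $\mathrm{Cov}(\psi(N),N)=p_0\mathbb E[(k-N)(\psi(N+1)-\psi(N))]$. Apply this with $\psi(0)=0$ and $\psi(N)=1-s/N$ for $N\ge1$. The term $N=0$ is nonpositive because $s\ge1$. Dropping it and conditioning on $N\ge1$ gives
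$$\Delta\le p_0\,\mathbb E\frac{(k-N)s}{N^2}=\frac{kp_0}s\Big(1+\gamma-\frac sk\Big)\le\frac{\bar N}s\Big(1+\gamma-\frac sk\Big).$$
Also $\mathrm{Var}\,N=\bar N(1+(k-1)p_0-\bar N)\le\bar N$, so Cauchy–Schwarz gives $\Delta^2\le\gamma\bar N$. Hence
$$\Delta=(\Delta s+\Delta^2)/\bar N\le1+2\gamma-s/k,$$
and the factor is at least $2\gamma>0$. ∎

**Theorem 2 (existence).** *Fix integers $k_1,\dots,k_r\ge0$, not all zero. Suppose that $r=1$, or that $p=o(m^{-1/2})$, or that all $k_\ell\le1$. Then w.h.p. $f$ has a critical point with $\cos^2\theta_\ell=(1-p)^{k_\ell}+o(p)$ for all $\ell$.*

*Proof.* We first choose $J$, independently of $\Omega$. For each $\ell$, at least $m/(2\mu)$ columns satisfy
$$v_{j\ell}^2\ge\max\{|v_j|^2/(4r),\,1/(4n)\},$$
because the others carry at most half of $\sum_jv_{j\ell}^2=1$. Choose disjoint sets $J_\ell$ of $k_\ell$ such columns. Let $J$ be their union, and write $\ell(j)=\ell$ for $j\in J_\ell$. If $r=1$, the pigeonhole principle lets us also arrange that the ratios of the chosen $|v_j|$ tend to one.

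If $p=o(m^{-1/2})$, then w.h.p. every pattern has at most one element. So for $r\ge2$, the labels $\ell(j)$ within any pattern are distinct.

**Step 1: the equations of the exceptional columns.** For $j\in J$, put $\nu_j=v_j/\sqrt p$ and
$$y_j=\sqrt p\,b_j/\zeta_j,\qquad b_j=e_{\ell(j)}+\alpha_j,\quad \alpha_j\perp e_{\ell(j)},\qquad \zeta_j=-t_j\nu_{j\ell(j)} .$$
The parameter $\vartheta=(\alpha,t)$ ranges over a small closed ball $\mathcal B$. Its center $\vartheta_0$ has $\alpha=0$, with $t=\mathbf 1$ if $r\ge2$ and $t=s\mathbf 1$ if $r=1$. Let $W$ range over $\mathcal W=\{\|W\|_F\le\sqrt{\epsilon p}\}$, and let $X$ solve the row equations.

With $\lambda_{ij}=\sqrt pR_{ij}/\zeta_j$, we have
$$H_i(x_i-\hat x_i)=\sum_{j\in T_i}\lambda_{ij}b_j,\qquad \langle b_j,x_i\rangle=\zeta_j\beta_{ij}-\zeta_j^2\lambda_{ij}\quad(j\in T_i).\tag{4.3}$$
Pair the equation of column $j$ with $e_h$, for $h\ne\ell(j)$, and with $b_j/\zeta_j^2$. It is then equivalent to the vanishing of
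$$\Gamma_{jh}=\sum_i\omega_{ij}\lambda_{ij}x_{ih},\qquad \Gamma_{j0}=\sum_i\omega_{ij}\lambda_{ij}\big(\beta_{ij}/\zeta_j-\lambda_{ij}\big).$$
We claim that $\Gamma$ converges uniformly on $\mathcal W\times\mathcal B$ to a smooth map $\bar\Gamma(\vartheta)$ with a nondegenerate zero at $\vartheta_0$. Let $\mathbb E_j$ average over sets $T\ni j$ that contain each other element of $J$ independently with probability $p_0$.

*Case $r\ge2$.* Let $\Pi_T$ project onto the span of $(b_j)_{j\in T}$, and let $(b_j^*)_{j\in T}$ be the dual basis of that span. Since $\zeta_j\to0$, solving (4.3) with $T=T_i$ gives
$$\lambda_{ij}=-\langle b_j^*,\Sigma u_i\rangle+o(|u_i|),\qquad x_i=(I-\Pi_T)\Sigma u_i+o(|u_i|).$$
Write $\ell=\ell(j)$, and pass to a subsequence with $v_j/v_{j\ell}\to\bar v_j$. By (2.2),
$$\bar\Gamma_{jh}=-\mathbb E_j\big[e_h^\top(I-\Pi_T)\Sigma^2b_j^*\big],\qquad \bar\Gamma_{j0}=\mathbb E_j\big[b_j^{*\top}\Sigma^2(\bar v_j/t_j-b_j^*)\big].$$
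At $\alpha=0$, we get $\bar\Gamma_{j0}=\sigma_\ell^2(1/t_j-1)$. In $\bar\Gamma_{jh}$ we may replace $\Sigma^2$ by $\Sigma^2-\sigma_\ell^2I$, because $(I-\Pi_T)b_j^*=0$. To first order, only patterns without the label $h$ contribute, and
$$\bar\Gamma_{jh}=(1-p_0)^{k_h}(\sigma_\ell^2-\sigma_h^2)\alpha_{jh}+O(|\alpha|^2).$$
The Jacobian at $\vartheta_0$ is therefore triangular and invertible.

*Case $r=1$.* Normalize $\sigma_1=1$. Put $\eta_j=1/t_j$ and $\xi_T=(1-\sum_T\eta_j)/\sum_T\eta_j^2$. Solving (4.3) gives
$$x_i/\nu_j^2=(\xi_{T_i}+o(1))u_i,\qquad \lambda_{ij}=-(\eta_j+\eta_j^2\xi_{T_i}+o(1))u_i.$$
Thus $\bar\Gamma_{j0}=-\eta_j^3\,\mathbb E_j[\xi_T(1+\eta_j\xi_T)]$, which is a positive multiple of $\partial_j\Phi(\eta)$. The claim follows from Lemma 4.

**Step 2: a fixed point.** By Lemma 3(c), we may apply Lemma 2 to $[X]$. It produces coefficients $v_j+w_j'$, $j\notin J$, with $\|W'\|_F\le C\epsilon\sqrt p$. If $\mathcal B$ is small and $m$ is large, the continuous map
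$$(W,\vartheta)\mapsto\big(W',\ \vartheta-D\bar\Gamma(\vartheta_0)^{-1}\Gamma(W,\vartheta)\big)$$
sends $\mathcal W\times\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $\Gamma=0$, $\vartheta=\vartheta_0+o(1)$ and $\|W\|_F\le C\epsilon\sqrt p$.

For $j\notin J$, the vectors $y_j$ are optimal for some basis of $[X]$. So the optimal coefficients for the basis $X$ are $(I+E)y_j$, for a single matrix $E$. With $\tilde G_j=\sum_i\omega_{ij}x_ix_i^\top$, the row equations give
$$0=X^\top RY=\sum_{j\notin J}\tilde G_jEy_jy_j^\top .$$
Take the inner product with $E$. Since $\tilde G_j\succ0$ for $j\notin J$, we get $Ey_j=0$ for these $j$. Thus (2.1) holds. For each pattern $T$ that occurs, $P_T$ converges to the projection onto the coordinates $\ell(T)$. Lemma 3(b) and (2.3) now give the stated angles.

**Step 3: the point is regular.** Only the columns $j\in J$ need checking. Fix one, and put
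$$\ell=\ell(j),\qquad S=\{i:T_i=\{j\}\},\qquad D_i=\sum_{j'\notin J}(\omega_{ij'}-1)v_{j'}v_{j'}^\top.$$
The $D_i$ are i.i.d., centered and independent of $S$. Our assumptions on $V$ give $\mathbb E\|D_i\|^4=O((pm)^{-2})$. For unit vectors $z$, Cauchy–Schwarz gives
$$\mathrm{Var}(z^\top D_ie_\ell)=\frac{1-p}p\sum_{j'\notin J}v_{j'\ell}^2\langle z,v_{j'}\rangle^2\ge\frac{1-p}{pn}\big(z_\ell^2-o(1)\big).$$
Let $\Xi$ have rows $u_{i\ell}D_ie_\ell$, $i\in S$. Given $S$, the sum $\sum_S|u_i|^2\|D_i\|^2$ and the entries of $\Xi^\top\Xi$ have variance $O(\mu/(pm^3))=o(m^{-2})$. The projection of $\Xi$ onto the column space of $U_S$ has expected squared norm $O(\mu/(pm^2))=o(1/m)$. Hence w.h.p., for all unit $z$,
$$\sum_{i\in S}|u_i|^2\|D_i\|^2=O\Big(\frac1m\Big),\qquad \mathrm{dist}(\Xi z,\mathsf{col}\,U_S)^2\ge\frac{cz_\ell^2-o(1)}m.\tag{4.4}$$

Suppose that $X_{S_j}a=0$ for a unit vector $a$. The rows in $S$ give $\tilde G_j\succeq c(I-e_\ell e_\ell^\top)-o(1)I$. So $a=\pm e_\ell+o(1)$, and $\tilde G_j\succeq cI$ on $a^\perp$. The column equation gives $y_j^\top\tilde G_jy_j\le C|v_j|^2$, so the component of $y_j$ in $a^\perp$ is $O(|v_j|)$. Since $|y_j|=O(p/|v_j|)$, the matrix
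$$\Lambda=y_jy_j^\top/p+\sum_{j'\notin J}y_{j'}y_{j'}^\top$$
satisfies $\Lambda x=x+O(1)e_\ell+o(1)$ for unit $x\perp a$. Choose a unit vector $z$ orthogonal to $\Lambda(a^\perp)$. Then $|z_\ell|\ge c$, since otherwise testing against the projection of $z$ onto $a^\perp$ gives a contradiction.

For $i\in S$, write $\omega_{ij'}=1+(\omega_{ij'}-1)$ for $j'\notin J$ in the row equation. It becomes
$$D_i(\Sigma u_i-x_i)+\Lambda'u_i-\Lambda x_i=O\big(|u_i|(\rho_i+\epsilon^2)\big),$$
where $\Lambda'$ does not depend on $i$. By (3.3), the squares of the right sides sum to $O(\mu^2\epsilon^2/m)=o(1/m)$.

Pair this equation with $z$, using $x_i\perp a$ and $\Sigma u_i-x_i=\sigma_\ell u_{i\ell}e_\ell+o(|u_i|)$. With the first bound in (4.4), this gives $\mathrm{dist}(\Xi z,\mathsf{col}\,U_S)^2=o(1/m)$. That contradicts the second bound. ∎

Theorems 1 and 2 together give the following.

**Corollary 3 (critical angles).**

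1. *In every rank, w.h.p. the infimum of $\sin^2\theta_{\max}$ over critical points other than $[U]$ is $(1+o(1))p$.*
2. *For $r=1$ and fixed $p$, the set of values of $\cos^2\theta$ over all critical points converges in probability, in Hausdorff distance, to $\{(1-p)^k:k\ge0\}\cup\{0\}$.*
3. *For $p=o(m^{-1/2})$, consider the vectors $(\theta_1^2,\dots,\theta_r^2)/p$ at critical points, with the angles in any order. In any bounded region, w.h.p. each is within $o(1)$ of $\mathbb Z_{\ge0}^r$, and each lattice point is within $o(1)$ of one of them.*

## 5 Geometry based on Hessian

### 5.1 Escaping directions

**Theorem 4 (strict saddles).** *Fix $L$. If $r=1$, then w.h.p. every critical point in $\mathcal N(L)$ other than $[U]$ is a strict saddle. In every rank, so are the points constructed in Theorem 2.*

*Proof.* In rank one, the proof of Theorem 1 shows that each $|y_j|/\sqrt p$, $j\in J$, tends to $0$ or $\infty$, and that the second case occurs. Remove the columns of the first kind from $J$. This preserves $\|W\|_F=o(\sqrt p)$.

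In both situations, $a:=\min_{j\in J}|y_j|/\sqrt p$ now tends to infinity, and all nonzero singular values $s_{ih}$ of $H_i^{-1/2}F_{T_i}$ are at least $ca$. Replace $y_j$ by $y_j/t$ for $j\in J$, and let $X(t)$ solve the row equations. By (3.5),
$$\varphi_i(t)=\text{const}+\frac12\sum_h\frac{(\gamma_{ih}-\tilde\beta_{ih}t/s_{ih})^2}{1+t^2/s_{ih}^2},$$
where $\gamma_{ih}$ and $\tilde\beta_{ih}$ are the coordinates of $H_i^{1/2}\hat x_i$ and $\beta_i$ in the singular bases. Hence
$$\varphi_i''(1)=-\sum_hs_{ih}^{-2}\big(\gamma_{ih}^2+o(|u_i|^2)\big).$$
The errors sum to $o(p/a^2)$. If $j$ attains the minimum defining $a$, the rows with pattern $\{j\}$ contribute at most $-cp/a^2$. So $g$ has negative second derivative along this curve. Since $f([X(t)])\le g(X(t),Y(t))$ with equality at $t=1$, so does $f$. ∎

### 5.2 Local minima on the fourth level

In higher rank, a row shared by two nearly parallel exceptional columns can block this escape. We use uniformly random singular vectors, as in the simulations of Ahn and Suarez.

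**Theorem 5 (local minima).** *For each $r\ge2$ there is a constant $\kappa_0$ with the following property. Let $m=n$, let $U,V$ be independent and uniformly random, and suppose that $\sigma_{r-1}/\sigma_r\ge\kappa_0$ and $n^{-5/6}\ll p\ll n^{-1/2}$. Then w.h.p. $f$ has a regular local minimum with $f>0$, at which one angle satisfies $\sin^2\theta=(4+o(1))p$ and the others are $o(\sqrt p)$.*

*Proof.* Normalize $\sigma_r=1$, and write $\Sigma=\mathrm{diag}(\Sigma',1)$ and $u_i=(u_i',u_{ir})$. Put $\tau=(pn)^{-1/2}$, and let $\tilde O$ hide powers of $\log n$. We condition on typical $U,V$. Thus we may take $\mu=C\log n$, and the empirical laws of $\sqrt nu_i$ and $\sqrt nv_j$ converge, with fourth moments, to the standard Gaussian law.

**Step 1: a finite-dimensional energy.** For $\alpha_1,\dots,\alpha_4\in\mathbb R^{r-1}$ and $t\in\mathbb R^4$, let
$$\begin{aligned}\mathcal E(\alpha,t)={}&\sum_{j}\big[\alpha_j^\top(\Sigma'^2-I)\alpha_j+2\chi_j^\top\Sigma'\alpha_j-t_j^2-2\psi_jt_j\big]\\&+\sum_{j<j'}\frac{\langle h_{jj'},\alpha_j-\alpha_{j'}\rangle^2}{|\alpha_j-\alpha_{j'}|^2+t_j^2+t_{j'}^2}.\end{aligned}$$
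We choose the coefficients $\chi,\psi,h$ so that $\mathcal E$ has a strict local minimum. For small $a>0$, let $\vartheta_0$ be the point $\alpha_j=jae_1$, $t=\mathbf 1$, and set $h_{jj'}=\sqrt8\,e_1/(a(j'-j))$.

As $a\to0$, the last sum tends, as a smooth function of $t$, to $8\sum_{j<j'}(t_j^2+t_{j'}^2)^{-1}$. Its quadratic part at $t=\mathbf 1+d$ is $2|d|^2+4(\sum_jd_j)^2$, which outweighs the term $-|d|^2$. Fix $a$ so that the Hessian in $t$ is positive definite.

For large $\kappa_0$, the term $\alpha_j^\top\Sigma'^2\alpha_j$ then makes the full Hessian positive definite. Choose $\chi,\psi$ so that the gradient vanishes at $\vartheta_0$. There is now a closed ball $\mathcal B$ around $\vartheta_0$ with
$$\min_{\partial\mathcal B}\mathcal E\ge\mathcal E(\vartheta_0)+c,\tag{5.1}$$
and this persists for coefficients in a fixed neighborhood of the chosen ones.

**Step 2: finding the coefficients in the sample.** We claim that w.h.p. there are four columns, labelled $J=\{1,2,3,4\}$, and six rows $i(j,j')$ with these properties:

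- Row $i(j,j')$ has pattern $\{j,j'\}$, and every other pattern has at most one element.
- The ten corresponding vectors $\sqrt nv_j$ and $\sqrt nu_i$ are bounded.
- The following coefficients lie in the neighborhood from Step 1:
$$\chi_j=\sqrt{n/p}\sum_i\delta_{ij}u_{ir}u_i',\qquad \psi_j=\sqrt nv_{jr},\qquad h_{jj'}=\sqrt n\,\Sigma'u'_{i(j,j')}.$$

We use the classical second moment argument for subgraph counts. There are $\Theta(n^{10})$ tuples with suitable $u_i,v_j$. Condition on the twelve required entries being observed. The $\chi_j$ are then independent and asymptotically standard Gaussian by Lindeberg's theorem, and an unwanted overlap has probability $O(np^2+p)=o(1)$. So the expected count is $\Theta(n^{10}p^{12})$.

Tuples with disjoint columns are independent. Every subgraph of the required incidence graph with $v\ge1$ vertices has at most $6v/5$ edges. Hence the remaining pairs contribute $O((np^{6/5})^{-1})=o(1)$ times the squared mean to the variance. Chebyshev's inequality proves the claim.

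**Step 3: expanding the cost.** For $\vartheta=(\alpha,t)\in\mathcal B$ and $j\in J$, put $b_j=(\tau\alpha_j,1)$ and $y_j=\sqrt p\,b_j/(\tau t_j)$. Let $W$ range over
$$\mathcal W=\Big\{W:\sum_{j\notin J}w_jv_j^\top=0,\ \ \|W\|_F\le\mu^2/\sqrt n\Big\}.$$
For a row with pattern $\{j\}$, (3.5) gives
$$\varphi_i=\frac{(\langle b_j,\hat x_i\rangle-\tau t_j\beta_{ij})^2}{2(b_j^\top H_i^{-1}b_j+\tau^2t_j^2)},\qquad \beta_{ij}=\tau\langle\sqrt nv_j,\Sigma u_i\rangle.$$
Expanding in $\tau$, we get $\varphi_i=\varphi_i^0+\tau\langle\alpha_j,\varphi_i^1\rangle+\frac{\tau^2}2\varphi_i^{(2)}$, where
$$\varphi_i^{(2)}=\langle\alpha_j,\Sigma'u_i'\rangle^2-(|\alpha_j|^2+t_j^2)u_{ir}^2-2t_ju_{ir}\langle\sqrt nv_j,\Sigma u_i\rangle+o(|u_i|^2).$$
The terms $\varphi_i^0,\varphi_i^1$ do not depend on $\vartheta$. They are quadratic in $\hat x_i$ and smooth in $H_i$, and $\varphi_i^1=u_{ir}\Sigma'u_i'$ when $(H_i,\hat x_i)=(I,\Sigma u_i)$.

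By (3.4) and the constraint on $W$, both terms differ from their values at $W=0$ by $O(|u_i|^2(\rho_i+q_i))$. Cauchy–Schwarz, (3.3) and Lemma 1(a) with $d=2$ give
$$\sum_{i\in S_j}|u_i|^2(\rho_i+q_i)\le C\mu\|W\|_F/\sqrt n+o(\|W\|_F^2)=\tilde O(1/n).\tag{5.2}$$

At $W=0$, Bernstein's inequality gives w.h.p.
$$\|H_i-I\|=\tilde O(\tau),\qquad \sum_{i\in S_j}u_{ih}u_{ih'}(H_i-I)=\tilde O(1/n)\quad\text{for all }h,h'.$$
For the second bound, condition on column $j$ and sum the independent terms $(\omega_{ij'}-1)u_{ih}u_{ih'}v_{j'}v_{j'}^\top$ over $i\in S_j$ and $j'\ne j$. They are $\tilde O(1/n)$ and have total variance $\tilde O(n^{-2})$, so the bound holds for all $j$ at once. Deleting boundedly many rows and columns changes the sum by $\tilde O(1/n)$.

It follows that $\sum_{T_i=\{j\}}\varphi_i^1=\sqrt{p/n}\,\Sigma'\chi_j+\tilde O(1/n)$. By (2.2), the singleton patterns therefore contribute $\sum\varphi_i^0$, plus $\frac1{2n}$ times the first sum in $\mathcal E$, up to $o(1/n)$.

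For $i=i(j,j')$, put $\varrho_j=\langle b_j,\hat x_i\rangle-\tau t_j\beta_{ij}$. Write $\varphi_i$ in the coordinates $\varrho_j$ and $(\varrho_j-\varrho_{j'})/\tau$. The matrix to be inverted becomes $\mathrm{diag}(1,\,|\alpha_j-\alpha_{j'}|^2+t_j^2+t_{j'}^2)+o(1)$. Hence
$$\varphi_i=\frac{u_{ir}^2}2+\frac1{2n}\cdot\frac{\langle h_{jj'},\alpha_j-\alpha_{j'}\rangle^2}{|\alpha_j-\alpha_{j'}|^2+t_j^2+t_{j'}^2}+o(1/n).$$
Altogether, uniformly on $\mathcal W\times\mathcal B$,
$$\min_Xg=\Psi(W)+\frac{\mathcal E(\vartheta)+o(1)}{2n},\qquad \Psi(W):=g_0(W)+\sum_{|T_i|=1}\varphi_i^0+\text{const}.\tag{5.3}$$

**Step 4: an interior minimum.** By (3.3) and (3.4),
$$2g_0(W)=\sum_i\sum_{j\notin J}\omega_{ij}\langle\Sigma u_i,w_j\rangle^2-\sum_i\big|H_i^{1/2}(\hat x_i-\Sigma u_i)\big|^2\ge(1-o(1))\|W\|_F^2,$$
since the last sum is at most $C\sum_i|u_i|^2(\rho_i^2+q_i^2)=o(\|W\|_F^2)$. Together with (5.2), this gives $\Psi(W)-\Psi(0)\ge c\mu^4/n\gg1/n$ on the relative boundary of $\mathcal W$. By this and (5.1), the minimum of (5.3) is attained in the relative interior of $\mathcal W\times\mathcal B$.

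Any nearby $Y$ can be made to satisfy the linear constraint in $\mathcal W$ by a change of basis close to the identity. This leaves $\min_Xg$ unchanged, so we have a local minimum $(X,Y)$ of $g$. Since $P_{\{j\}}\to e_re_r^\top$, Lemma 3(b) and (2.3) give the stated angles.

Each column $j\in J$ has nonzero residual. Otherwise $x_i=\hat x_i$ whenever $T_i=\{j\}$, contradicting Lemma 3(b). Suppose that $X_{S_j}z=0$ for a unit vector $z$. The second derivative of $g$ in the direction $\dot y_j=z$, $\dot x_i=\eta R_{ij}z$ is then
$$-2\eta\sum_iR_{ij}^2+O(\eta^2),$$
which is negative for small $\eta>0$. This is impossible at a local minimum. With Lemma 3(c), it follows that $[X]$ is regular. The optimal $Y$ thus depends continuously on $X$ nearby, and $[X]$ is a local minimum of $f$ with $f>0$. ∎

## 6 Discussion

We close with three questions that our results leave open.

**Non-simple erasures.** For $r\ge2$ and fixed $p$, Theorem 1 allows rules that erase an entry only when several exceptional columns observe its row. We do not know which of these occur. Existence for $r\ge2$ and $k_\ell\ge2$ beyond $p=o(m^{-1/2})$ is also open, as is the case of repeated singular values.

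**Range of the local minima.** The exponents in Theorem 5 come from one configuration of four columns and need not be optimal. The result is asymptotic and uses rare columns, so these minima may be absent at practical sizes.

**Optimization aspect.** Every spurious critical point in $\mathcal N(L)$ has an incoherent column space, and its defect lies in boundedly many very large rows of $Y$. So keeping $[X]$ incoherent up to a constant factor does not exclude these points. It would be interesting to know whether temporarily discarding the few columns with the largest coefficients gives convergence throughout $\mathcal N(L)$.

## References

- K. Ahn and F. Suarez (2021). Riemannian perspective on matrix factorization. arXiv:2102.00937.
- F. Alimisis and B. Vandereycken (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.
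- J.-F. Cai, X. Lu and J. You (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- W. Dai, O. Milenkovic and E. Kerman (2011). Subspace evolution and transfer (SET) for low-rank matrix completion. *IEEE Trans. Signal Process.*
- W. Dai, E. Kerman and O. Milenkovic (2012). A geometric approach to low-rank matrix completion. *IEEE Trans. Inf. Theory.*
- R. Ge, J. D. Lee and T. Ma (2016). Matrix completion has no spurious local minimum. arXiv:1605.07272.
- R. Ge, C. Jin and Y. Zheng (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
- J. Lei and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.*
- R.-A. Pitaval, W. Dai and O. Tirkkonen (2015). Convergence of gradient descent for low-rank matrix approximation. *IEEE Trans. Inf. Theory.*
- K. Wei, J.-F. Cai, T. F. Chan and S. Leung (2016). Guarantees of Riemannian optimization for low rank matrix completion. arXiv:1603.06610.
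- B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi (2021). Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. arXiv:2110.10279.
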